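# On the total positivity of minimum information checkerboard copulas under fixed Kendall's rank correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Total positivity grades positive dependence by the signs of the minors of a density. The minimum information checkerboard copula with a given positive Spearman's $\rho$ is totally positive of every order. Its counterpart for Kendall's $\tau$, called MICK, is known to be totally positive of order two, and we ask how far this extends. We prove that MICK is strictly totally positive of order three on every mesh, for every positive $\tau$ below the maximum. This order is optimal even among uniform meshes, since order four fails on some rectangular ones. On the uniform $n\times n$ mesh, MICK is totally positive of every order when $\tau$ is positive and below a threshold depending on $n$. For large $n$ and suitable strong dependence, however, it has a negative minor of order at most eleven.

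## 1 Introduction

A standard way to choose a copula from a single rank correlation is to minimize the information among all copulas with that correlation. One then wants to know which dependence properties the chosen copula has. Total positivity [5] is a natural scale for this. Order two makes the regression of a monotone function monotone, order three makes the regression of a unimodal function unimodal, and higher orders control more sign changes. For copulas, order two is studied by Fuchs and Tschimpke [3], and all orders are established for maximum correlation B-spline copulas by Dou et al. [1].

Meeuwissen and Bedford [7] treated Spearman's $\rho$. The checkerboard version of their solution, called MICS, is an exponential kernel and is totally positive of every order. Sukeda and Sei [9] introduced MICK, the minimum information checkerboard copula under fixed Kendall's $\tau$. They showed that its *pseudo log odds ratio* is constant and that it is totally positive of order two. Without the checkerboard restriction, the solution is the Frank copula [10], which also arises as the limit of Mallows permutations [6, 8]. The Frank density with positive parameter is totally positive of every order (Section 4).

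It is therefore natural to expect the same of MICK. However, no closed form for MICK is known, and to our knowledge its minors beyond order two have not been studied.

### 1.1 Our contribution

We show that this expectation is false. First, we raise the known order from two to three, for arbitrary meshes (Theorem 1).

Second, we show that three is optimal. Order four fails on a non-uniform $4\times4$ mesh under arbitrarily weak dependence, and on some uniform rectangular meshes under strong dependence (Theorem 2).

Third, we treat the uniform square mesh of [9]. There, MICK is totally positive of every order under sufficiently weak dependence (Theorem 3). Nevertheless, order eleven fails on all sufficiently fine square meshes at suitable strong dependence (Theorem 4). The largest order shared by all square MICKs thus lies between three and ten. We do not determine its exact value.

The counterexamples rest on an expansion of the table from one corner. It is a discrete analogue of solving the Liouville equation from boundary data, as in Starr [8], and its terms are indexed by rooted trees, as in Butcher series [4].

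### 1.2 Paper organization

Section 2 gives the definitions. Section 3 develops the expansion and presents the results. Section 4 compares MICK with MICS and the Frank copula, and Section 5 lists open questions. Appendix A proves Theorem 4.

## 2 Checkerboard copulas and total positivity

### 2.1 Checkerboard copulas and MICK

**Definition 1 (Checkerboard copula).** Let $r\in\mathbb R^m$ and $c\in\mathbb R^n$ be positive probability vectors. A checkerboard copula on the mesh $(r,c)$ is a non-negative matrix $P=(p_{ij})$ with row sums $r$ and column sums $c$. The mesh is *uniform* if $r$ and $c$ are constant vectors.

The associated copula spreads the mass $p_{ij}$ evenly over a cell of size $r_i\times c_j$. Let $\Xi$ be the square matrix, of the size required by the context, with entries $1$ on the diagonal, $2$ below it and $0$ above it. For independent points $(U,V),(U',V')$ from the copula, $\tau=1-4\Pr(U'<U,V'>V)$. Hence, as in [2],
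$$\tau(P)=1-\operatorname{tr}(\Xi P\Xi P^\top).$$
Up to a constant, the information is $I(P)=\sum p_{ij}\log p_{ij}$.

**Definition 2 (MICK [9]).** A MICK is a minimizer of $I$ among the checkerboard copulas on a given mesh with a given value $\tau(P)=\mu$.

**Definition 3 (Constant pseudo log odds ratio [9]).** Put $\eta_{ij}=p_{ij}+p_{i+1,j}+p_{i,j+1}+p_{i+1,j+1}$. For $\lambda>0$, we call a checkerboard copula with positive entries a *$\lambda$-table* if
$$\log\frac{p_{ij}\,p_{i+1,j+1}}{p_{i+1,j}\,p_{i,j+1}}=\lambda\eta_{ij}\qquad(i<m,\ j<n).\tag{1}$$

Summing (1) over a rectangle gives, for $i<i'$ and $j<j'$,
$$p_{ij'}\,p_{i'j}\le p_{ij}\,p_{i'j'}\exp\bigl(-\lambda P([i,i']\times[j,j'])\bigr),\tag{2}$$
where $P(\cdot)$ is the mass of a set of cells.

Two cells $(i,j')$ and $(i',j)$ with $i<i'$ and $j<j'$ are *discordant*. Let $P^+$ be the comonotone table, the only one whose support has no discordant pair. The next lemma extends results of [9] to general meshes, using the same relaxation.

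**Lemma 1.** (i) If $0<\mu<\tau(P^+)$, every MICK is a $\lambda$-table for some $\lambda>0$. (ii) For $\lambda>0$, every minimizer of $I-\frac\lambda2\tau$ is both a MICK and a $\lambda$-table.

*Proof.* Let $T^{ij}$ have the block $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ in rows $i,i+1$ and columns $j,j+1$, and zeros elsewhere. Along $T^{ij}$, the derivative of $\tau$ is $2\eta_{ij}$ and that of $I$ is the left side of (1). At a table with a zero entry, $I$ has slope $-\infty$ towards any positive table. This proves (ii).

For (i), let $P$ minimize $I$ subject to $\tau\ge\mu$. The convex function $I$ has only one local minimizer, $rc^\top$, and there $\tau=0$. So $\tau(P)=\mu$, and the relaxed problem has exactly the MICKs as solutions.

We have $P^+-P=\sum a_{ij}T^{ij}$, where $a_{ij}$ is the smaller of $P([1,i]\times[j+1,n])$ and $P([i+1,m]\times[1,j])$. Since $P\neq P^+$, its support has a discordant pair $(i,j'),(i',j)$, and then $a_{i,j'-1}\eta_{i,j'-1}>0$. Thus $\tau$ has positive slope towards $P^+$, and also towards a nearby positive table. It follows that $P$ has no zero entry. The Lagrange condition gives (1) with $\lambda\ge0$, and $\lambda=0$ would give $P=rc^\top$. ∎

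### 2.2 Total positivity

**Definition 4 (Total positivity [5]).** A matrix is TP$k$ if all its minors of order at most $k$ are non-negative, and *strictly* TP$k$ if they are positive. It is (strictly) TP$\infty$ if this holds for every $k$.

We use Fekete's criterion [5, Chapter 2]: a matrix is strictly TP$k$ if all its minors of order at most $k$ with consecutive rows and consecutive columns are positive.

## 3 The order of total positivity of MICK

### 3.1 Notations and the expansion from a corner

Products and powers of sequences, and exponentials of matrices, are taken entrywise. For a sequence $w$, let $S_w=\Xi\operatorname{Diag}(w)$, so that
$$(S_wf)_i=w_if_i+2\sum_{k<i}w_kf_k .$$

**Lemma 2.** Let $P$ be a $\lambda$-table, $x=\lambda P$ and $N=\Xi x\Xi$. There are positive sequences $w,z$ such that
$$x_{ij}=w_i\,z_{n+1-j}\,e^{-N_{ij}}.\tag{3}$$
The matrix $K_{il}=x_{i,n+1-l}/(w_iz_l)$ satisfies
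$$K=\exp(-S_wKS_z^\top).\tag{4}$$

*Proof.* We have $N_{ij}+N_{i+1,j+1}-N_{i+1,j}-N_{i,j+1}=-\lambda\eta_{ij}$. By (1), $\log x_{ij}+N_{ij}$ is a function of $i$ plus a function of $j$. This is (3), and (4) restates it with the columns counted from the right. ∎

Write $S=S_w$, $u=S1$ and $v=w^2$. Define five lists of sequences:
$$F_0=(1),\quad F_1=(u),\quad F_2=(u^2,v),\quad F_3=(u^3,uv,Sv),$$
$$F_4=\bigl(u^4,\ u^2v,\ v^2,\ u\,Sv,\ S(uv)\bigr).$$
We write $F_d(w)$ to show the dependence on $w$. Put $T_{il}=4\sum_{k\le i,\,k'\le l}|w_kz_{k'}|$.

**Lemma 3.** Equation (4) has a formal solution $K=\sum_{d\ge0}(-1)^dK^{(d)}$, where $K^{(d)}$ is homogeneous of degree $d$ in the products $w_kz_{k'}$ and has non-negative coefficients. Moreover:

1. $|K^{(d)}_{il}|\le(eT_{il})^d$. In the setting of Lemma 2, the series equals $K_{il}$ whenever $eT_{il}<1$.
2. For $d\le4$, $K^{(d)}_{il}=F_d(w)_i\,G_d\,F_d(z)_l^\top$, where $G_d$ is a constant positive definite matrix.

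*Proof.* Solve (4) degree by degree. Then $K^{(d)}_{il}$ is a combination, with positive coefficients, of the products $\Phi(w)_i\Phi(z)_l$. Here $\Phi$ runs over all expressions built from $1$ by multiplication and $d$ applications of $S$.

The series is majorized by the solution of the scalar equation $k=\exp(T_{il}k)$, whose coefficients are $(d+1)^{d-1}/d!\le e^d$. For positive $w,z$, equation (4) determines the entries one at a time, since $ye^y=a$ has only one real root when $a>0$. This proves part 1.

Summation by parts gives $S(f\,Sg+g\,Sf)=Sf\,Sg+vfg$. Taking $(f,g)=(1,1),(1,u),(u,u),(1,v)$ yields
$$2Su=u^2+v,\qquad 3S(u^2)=u^3+3uv-Sv,$$
$$S(u^3)=(Su)^2+u^2v-S(uv),\qquad SSv=u\,Sv+v^2-S(uv).$$
So each $\Phi$ of degree $d\le4$ is a fixed linear combination of the entries of $F_d$. The coefficient vectors span the whole space, because the lists
$$(u^2,Su),\qquad(u^3,u\,Su,S(u^2)),\qquad(u^4,u^2Su,(Su)^2,u\,S(u^2),S(u^3))$$
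are triangular in $F_2,F_3,F_4$ with non-zero diagonal. Hence $G_d$ is positive definite. ∎

Let $D_i(w)$ be the determinant of the four sequences $1,u,u^2,v$ at the indices $i,\dots,i+3$. Put $\kappa_i=(w_{i-1}+w_{i+1})/w_i$.

**Lemma 4.** In the setting of Lemma 2, if $T=T_{i+3,l+3}\le1/(2e)$, then
$$\det(K_{i+a,l+b})_{a,b=0}^3=-\tfrac18D_i(w)D_l(z)+O(T^6)\tag{5}$$
with an absolute constant. Moreover,
$$D_i(w)=\frac{\prod_{i\le a<b\le i+3}(u_b-u_a)}{u_{i+3}-u_i}\left(\frac4{\kappa_{i+1}+2}-\frac4{\kappa_{i+2}+2}\right).\tag{6}$$
In particular, $D_i(w)$ has the sign of $\kappa_{i+2}-\kappa_{i+1}$.

*Proof.* The first three terms of $K$ are $1\otimes1$, $-u\otimes u$ and $\frac12u^2\otimes u^2+Su\otimes Su$. By the Cauchy–Binet formula, the determinant has no term of degree below five, and its term of degree five is the one in (5). Its term of degree $d$ is at most $24\binom{d+3}3(eT)^d$ in absolute value. This gives (5).

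Since $u_{i+1}-u_i=w_i+w_{i+1}$, the first divided difference of $v$ with respect to $u$ is $w_{i+1}-w_i$. The second is $1-4/(\kappa_{i+1}+2)$. The determinant $D_i$ is the Vandermonde product times the third, which gives (6). ∎

### 3.2 Main result 1: MICK is TP3 on every mesh

**Theorem 1.** Every $\lambda$-table is strictly TP3. In particular, so is every MICK with $0<\mu<\tau(P^+)$, on any mesh.

*Proof.* By (2), all minors of order two are positive. Take a consecutive $3\times3$ submatrix $Q$, relabel its indices as $1,2,3$, and let $\Delta_{ij}$ be its consecutive $2\times2$ minors. By (1),
$$\Delta_{11}=p_{12}p_{21}(e^{\lambda\eta_{11}}-1),\qquad\Delta_{22}=p_{23}p_{32}(e^{\lambda\eta_{22}}-1),$$
$$\Delta_{12}=p_{12}p_{23}(1-e^{-\lambda\eta_{12}}),\qquad\Delta_{21}=p_{21}p_{32}(1-e^{-\lambda\eta_{21}}).$$
The Desnanot–Jacobi identity and the inequalities $e^y-1>y>1-e^{-y}$ give
$$p_{22}\det Q=\Delta_{11}\Delta_{22}-\Delta_{12}\Delta_{21}>\lambda^2p_{12}p_{21}p_{23}p_{32}\,(\eta_{11}\eta_{22}-\eta_{12}\eta_{21}).$$
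Now $(\eta_{ij})=BQB^\top$ with $B=\left(\begin{smallmatrix}1&1&0\\0&1&1\end{smallmatrix}\right)$. By Cauchy–Binet, its determinant is the sum of the nine $2\times2$ minors of $Q$, so it is positive. Fekete's criterion and Lemma 1 finish the proof. ∎

### 3.3 Main result 2: MICK need not be TP4

**Theorem 2.** In each of the following cases, every $\lambda$-table has a negative minor of order four.

(a) The mesh is $r=\frac15(1,1,1,2)$, $c=\frac15(2,1,1,1)$, and $\lambda$ is sufficiently small.

(b) The mesh is uniform of size $(3k+1)\times(2k+1)$, where $k$ is sufficiently large and $\lambda\ge\lambda_0(k)$.

By Lemma 1(ii), each case includes MICKs.

*Proof.* Reversing four columns is an even permutation. So the minors in (5) have the same signs as the corresponding minors of $P$.

(a) As $\lambda\to0$, we have $P\to rc^\top$ and $N\to0$. Normalize $w_1=1$. Then both $w$ and $25z/\lambda$ tend to $(1,1,1,2)$, for which $\kappa_2=2$ and $\kappa_3=3$. By Lemma 4, $\lambda^{-5}\det K$ has a negative limit.

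(b) Let $m=3k+1$ and $n=2k+1$. By (2), the product of two discordant entries is at most $(e\lambda)^{-2}$. Hence $P\to P^+$ as $\lambda\to\infty$.

Since $m,n$ are coprime, rows $i$ and $i+1$ share a column $j$ in the support of $P^+$. Row $i$ has no mass to the right of that column, and row $i+1$ has none to its left. So (3) gives
$$\frac1\lambda\log\frac{w_{i+1}}{w_i}\longrightarrow\frac2m+p^+_{ij}-p^+_{i+1,j}\ \ge\ \frac1m.\tag{7}$$
The table $P^+$ is invariant under reversing both indices. Therefore the same formula, applied to its transpose, gives the limits for $z$.

In units of $1/(6k)$, and up to errors $O(1/k)$, the support of $P^+$ begins as follows.

| Cell | (1,1) | (2,1) | (2,2) | (3,2) | (3,3) | (4,3) | (5,3) | (5,4) |
|---|---|---|---|---|---|---|---|---|
| Mass | 2 | 1 | 1 | 2 | 0 | 2 | 1 | 1 |

In the same units, the limits (7) begin with $5,3,2,5$ for $w$ and with $6,8,6$ for $z$. By (6), for large $k$ and then large $\lambda$,
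$$D_1(w)<0<D_2(w),\qquad D_1(z)<0.$$

Put $t=w_1z_1$. The same limits give $|D_i(w)D_1(z)|\ge t^5e^{-C\lambda/k}$ for $i=1,2$, and $T_{5,4}\le te^{C\lambda/k}$, with $C$ absolute. Also $w_mz_1\le\lambda e^{2\lambda/n}$ by (3), so (7) gives $t\le e^{-\lambda/2}$. For large $k$ the error in (5) is therefore negligible as $\lambda\to\infty$. In the last four columns, the minors on rows $1$–$4$ and on rows $2$–$5$ have opposite signs. ∎

### 3.4 Main result 3: The square MICK is TP∞ for small τ, but not in general

From now on the mesh is uniform of size $n\times n$.

**Theorem 3.** For each $n\ge2$ there is $\mu_n>0$ such that every MICK with $0<\mu<\mu_n$ is strictly TP$\infty$.

*Proof.* Comparison with the uniform table plus a small multiple of $T^{11}$ shows that the MICKs tend to the uniform table as $\mu\to0$. Hence $\lambda\to0$. By the implicit function theorem, the solution of (1) near the uniform table is unique and analytic in $\lambda$. Write $n^2P=\sum_d\lambda^dM^{(d)}$. By (3),
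$$\log(n^2p_{ij})=a_i(\lambda)+b_j(\lambda)-\lambda(\Xi P\Xi)_{ij}.$$

We claim that, for $d\geq1$, the coefficients of $\lambda^d$ in $n^2p_{ij}$ and in $\log(n^2p_{ij})$ are given by polynomials of degree at most $d$ in each of $i,j$, with a positive coefficient of $i^dj^d$. Indeed, $M\mapsto-\Xi M\Xi$ raises each degree by at most one, and sends $(ij)^{d-1}$ to $4d^{-2}(ij)^d$ plus lower terms. By induction, exponentiation shows that $M^{(d)}$ is such a polynomial plus a function of $i$ plus a function of $j$. The margins of $M^{(d)}$ vanish, so these two functions are polynomials of degree at most $d$. This proves the claim.

Thus the coefficient of $i^aj^b$ in $n^2p_{ij}$ is $O(\lambda^{\max(a,b)})$. Expand a minor of order $k$ by Cauchy–Binet. Each term has order at least $\sum_r\max(a_r,b_r)$ in $\lambda$, where the $a_r$ are distinct and the $b_r$ are distinct. The minimum is $\binom k2$, attained only when $a_r=b_r$ and these run through $0,\dots,k-1$. That term is a positive multiple of a product of two Vandermonde determinants. So every minor is positive for small $\lambda>0$. ∎

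**Theorem 4.** There is $\beta_0$ with the following property. For every $\beta\ge\beta_0$ and $n\geq2$ there is exactly one $n\times n$ $\lambda$-table with $\lambda=\beta n$, and it is the unique MICK for its value of $\tau$. For $n\ge n_0(\beta)$, it has a negative minor of order $7$ or $11$. In particular, it is not TP11.

The proof is in Appendix A. The idea is that the sequence $w$ is geometric up to two corrections, of relative sizes $s^i$ and $s^{n-i}$, which come from the two ends of the table. Near row $n/3$, the second correction overtakes the square of the first. We show that this forces a minor in the last columns to change sign.

## 4 The comparison with MICS and the Frank copula

MICS has entries $A_iB_j\exp(\theta a_ib_j)$, where $a_i,b_j$ are the cell midpoints. It is therefore strictly TP$\infty$ for $\theta>0$. The Frank density with $\theta>0$ is proportional to
$$f'(x)f'(y)\sum_{d\ge0}(d+1)f(x)^df(y)^d,\qquad f(x)=\frac{1-e^{-\theta x}}{\sqrt{1-e^{-\theta}}},$$
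so it is TP$\infty$ by Cauchy–Binet.

Lemma 3 explains why MICK differs. In the continuous problem, $S$ is an integral and each $K^{(d)}$ has rank one. On a mesh, the term $v=w^2$ allows the ranks $1,1,2,3,5$ for $d=0,\dots,4$, and the extra functions can produce negative minors.

**Table 1.** The largest order of total positivity valid throughout each family, under positive dependence.

| Family | Order |
|---|---|
| MICS | $\infty$ |
| Frank copula | $\infty$ |
| MICK, all meshes | exactly 3 |
| MICK, uniform rectangular meshes | exactly 3 |
| MICK, uniform square meshes | between 3 and 10 |
| MICK, uniform $n\times n$ mesh, $\mu<\mu_n$ | $\infty$ |

## 5 Discussion

Solving the minimum information problem on a mesh preserves TP$\infty$ under Spearman's $\rho$, but can destroy it under Kendall's $\tau$. Two questions about the square mesh remain open. The first is the exact order, and in particular whether TP4 always holds. The second is whether $\mu_n$ in Theorem 3 can be chosen independently of $n$. Theorem 4 does not decide this, because its tables are nearly comonotone.

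## Appendix A. Proof for Theorem 4

Throughout, $\lambda=\beta n$ and $\beta$ is sufficiently large. The letter $C$ denotes constants independent of $\beta$ and $n$. Put
$$\delta=e^{-\beta},\qquad q=\delta^{-2},\qquad\gamma=\beta\delta .$$
The matrix $y=nP$ is doubly stochastic, and $x=\lambda P=\beta y$.

### A.1 Localization and uniqueness

**Lemma 5.** There is exactly one $\lambda$-table, and it is the unique MICK for its value of $\tau$. It is invariant under transposition and under reversing both indices, and
$$y_{ij}\le(C\delta)^{2|i-j|-1}\qquad(i\ne j).\tag{8}$$

*Proof.* Take any $\lambda$-table. Let $c_k=y([1,k]\times[k+1,n])=y([k+1,n]\times[1,k])$ and $\bar c=\max_kc_k$. A diagonal square of side $l$ has $y$-mass at least $l-2\bar c$. Summing (2) over $i,j\le k<i',j'$ gives $c_k^2\le Z_kZ_k'$, where
$$Z_k=\sum_{i,j\le k}y_{ij}\,e^{-\beta y([i,k]\times[j,k])}$$
and $Z_k'$ is the analogous sum over $i',j'>k$. The bounds below hold for both.

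Group the terms of $Z_k$ by $\max(i,j)=k-l$. If $j\le i=k-l$, the rectangle contains the disjoint sets $[i+1,k]^2$ and $\{i\}\times[j,i]$. Comparison with an integral gives
$$\sum_{j\le i}y_{ij}\,e^{-\beta y(\{i\}\times[j,i])}\le1/\beta.$$
The terms with $i\le j$ are treated in the same way. Hence
$$Z_k\le\frac2\beta\sum_{l\ge0}e^{-\beta(l-2\bar c)_+}\le\frac2\beta(2\bar c+3),$$
and so $\bar c\le6/(\beta-4)$.

Each group has mass at most $2$, and its rectangles contain $[k-l,k]^2$. Therefore $Z_k\le2e^{2\beta\bar c}\sum_{l\ge0}\delta^{l+1}\le C\delta$, and $\bar c\le C\delta$. This gives (8) for $|i-j|=1$. Since $y_{kk}\ge1-2\bar c$, inequality (2) gives $y_{ij}\le C\delta\,y_{ik}y_{kj}$ for $k$ strictly between $i$ and $j$. Induction proves (8).

Up to a constant, $n(I-\frac\lambda2\tau)$ equals $\sum y_{ij}\log y_{ij}+\frac\beta2\operatorname{tr}(\Xi y\Xi y^\top)$. Its second derivative in a direction $h$ with zero margins is
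$$\mathcal E+\beta\langle h,\Xi h\Xi\rangle,\qquad\mathcal E=\sum h_{ij}^2/y_{ij}.$$
Zero margins imply $\Xi h\Xi=\Xi^\top h\Xi^\top$. We use the first form for entries with $i\le j$ and the second for the others.

Let $h^{(d)}$ be the part of $h$ on $|i-j|=d$. In the Frobenius norm, $\|h^{(0)}\|\le2\sum_{d\ge1}\|h^{(d)}\|$. Hence, whenever $y$ satisfies (8),
$$\|h\|+\|\Xi h\Xi\|\le C\sum_{d\ge1}(d+1)^2\|h^{(d)}\|\le C\sqrt{\delta\mathcal E}.$$
The second derivative is thus at least $(1-C\gamma)\mathcal E$. So the functional is strictly convex on the convex set defined by (8), and there is at most one $\lambda$-table. Lemma 1(ii) gives existence. Any MICK with the same $\tau$ also minimizes the functional, so it is the same table. The symmetries follow from uniqueness. ∎

### A.2 The sequence $w$ near row $n/3$

Since $x$ is symmetric with margins $\beta$, we have $N_{ji}-N_{ij}=4\beta(j-i)$. So (3) takes the form
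$$x_{ij}=\gamma\,q^{\,i-j+1}\alpha_i\alpha_j\,e^{-N_{ij}}\tag{9}$$
with $\alpha_i>0$. Put $B_i=\sum_{l>i}x_{il}+\sum_{k<i}x_{ki}$ and $E_i=\sum_{k<i<l}x_{kl}$. Then $x_{ii}=\beta-B_i$ and $N_{ii}=\beta+B_i+4E_i$. Hence
$$\alpha_i=(1-B_i/\beta)^{1/2}\exp(B_i/2+2E_i).\tag{10}$$
By Lemma 5, $\alpha_i=\alpha_{n+1-i}=1+O(\gamma)$. Set $\alpha_i=0$ outside $[1,n]$.

For $i<j$, Lemma 3 expresses $x_{ij}$ as a power series in the products $\gamma q^{k-l+1}\alpha_k\alpha_l$ with $k\le i$ and $l\ge j$. So (10) reads
$$\alpha_i=H(\alpha_{i+\cdot})\qquad(1\le i\le n),\tag{11}$$
where $H$ is a power series in a two-sided sequence. It is independent of $i$ and $n$, and invariant under reflecting the sequence.

Let $\sigma=M\gamma$ with $M$ a large absolute constant. For complex two-sided sequences define
$$\|a\|_*=\sup_k|a_k|/R_k,\qquad R_0=1,\quad R_k=\sigma^{-1}(q/2)^{|k|-1}\quad(k\ne0).$$
Only the products with $k\le0\le l$ and $k<l$ occur in $H(a)$. When $\|a\|_*\le4$, their absolute values sum to at most $C/M$. Fix $M$ so that the series converges absolutely and $|H-1|\le\frac14$ on this ball. By Cauchy's estimates, on $\|a\|_*\le2$ the function $H$ is $\frac18$-Lipschitz, and its second and third derivatives are bounded by $C$. For $\sup|a_k|\le4$ we also have
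$$H(a)=1+\tfrac12(1-\beta^{-1})\gamma\,a_0(a_{-1}+a_1)+O(\gamma^2).\tag{12}$$

By contraction, (11) has a unique solution bounded by $2$ on any interval of $\mathbb Z$, with zero values outside it. On $\mathbb Z$ the solution is a constant $\bar\alpha=1+O(\gamma)$. Let $\alpha^\infty$ be the solution on $[1,\infty)$.

**Lemma 6.** There is $s=s(\beta)>0$, with $s\sim\gamma/2$ as $\beta\to\infty$, such that the following holds for each large $\beta$. Put $i_0=\lfloor n/3\rfloor$. Every sequence $n\to\infty$ has a subsequence along which $\alpha_l\to\alpha_l^\infty$ for each $l$, and
$$\alpha_{i_0+k}/\bar\alpha=1+\varepsilon s^k+\varepsilon^2r_n(k),\qquad r_n(k)\to bs^{2k}+b's^{-k}\quad(k\in\mathbb Z).\tag{13}$$
Here $\varepsilon=\varepsilon_n$ satisfies $|\varepsilon|\asymp s^{i_0}$, while $|b|\le C$ and $b'\ne0$. For each $k_0$, the quantity $s^{-2k}r_n(k)$ is bounded uniformly in $n$ and $k\le k_0$.

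*Proof.* **Decay.** Let $\Delta_i=\alpha_i-\bar\alpha$, and let $d(i)$ be the distance from $i$ to $\mathbb Z\setminus[1,n]$. Since $R_k\ge\sigma^{-|k|}$, the Lipschitz bound shows that the supremum of $|\Delta_i|\sigma^{-d(i)}$ is attained outside $[1,n]$. Thus $\|\Delta_{i+\cdot}\|_*\le2\sigma^{d(i)}$. The same argument gives $|\alpha_l-\alpha_l^\infty|\le2\sigma^{n+1-l}$ for $l\le n$.

Let $h_k=\partial H/\partial a_k$ at $\bar\alpha$, and put $f_i=\Delta_i-\sum_kh_k\Delta_{i+k}$. For $1\le i\le n$, Taylor's formula gives
$$f_i=Q(\Delta_{i+\cdot})+O(\|\Delta_{i+\cdot}\|_*^3),\tag{14}$$
where $Q$ is a quadratic form of norm at most $C$. Outside $[1,n]$, $|f_i|\le C$. So $|f_i|\le C\sigma^{2d(i)}$ on all of $\mathbb Z$.

**Factorization.** We have $h_k=h_{-k}$ and $|h_k|\le1/R_k$. By (12) and Cauchy's estimates, $h_0=O(\gamma)$ and $h_1\sim\gamma/2$. Consider $\chi(\zeta)=1-\sum h_k\zeta^k$ on the annulus $\theta^{-1}\le|\zeta|\le\theta$, where $\theta=q/\beta$.

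As $\beta\to\infty$, we have $h_1\theta\to\infty$ and $\sum_{k\ge2}|h_k|\theta^k=O(h_1\theta/\beta)$. So the ratio of $\chi$ to $(1-h_1\zeta)(1-h_1/\zeta)$ tends to $1$ uniformly on both boundary circles. By Rouché's theorem, $\chi$ has exactly two zeros in the annulus. Since $\chi(a/h_1)\to1-a$ for fixed $a>0$, they are $s$ and $1/s$, with $s$ real and $s\sim h_1$. Therefore
$$\frac{(1-s\zeta)(1-s/\zeta)}{\chi(\zeta)}=\sum_k\chi_k\zeta^k,\qquad|\chi_k|\le2\theta^{-|k|}.$$
Note that $\sigma\asymp s$, $\sigma\geq s$, and $\theta s^2\sim\beta/4$. It follows that
$$\tilde f_i:=(1+s^2)\Delta_i-s(\Delta_{i-1}+\Delta_{i+1})=\sum_k\chi_kf_{i+k},\qquad|\tilde f_i|\le C\sigma^{2d(i)}.\tag{15}$$

**First order.** Let $n'=\lceil n/2\rceil$. For $0\le i\le n'+1$, solving (15) gives
$$\Delta_i=A_ns^i+A_n's^{n+1-i}+\tilde\Delta_i,\qquad\tilde\Delta_i=-\sum_{l=i+1}^{n'}\frac{s^{i-l}-s^{l-i}}{1-s^2}\,\tilde f_l,\tag{16}$$
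and $|\tilde\Delta_i|\le Cs\,\sigma^{2i}$. The symmetry $\Delta_{n'+1}=\Delta_{n-n'}$, together with $\sigma^2<s$, gives $A_n-A_n'\to0$ as $n\to\infty$. Also $\Delta_0=-\bar\alpha$. So along a subsequence, $A_n$ and $A'_n$ converge to a common limit $A=-1+O(s)$. We may also assume that $n-3i_0$ is constant.

**Second order.** Now $|\Delta_i|\le Cs^{d(i)}$. Since $R_ks^{|k|}\ge1/C$, the preceding bounds on $f,\tilde f,\tilde\Delta$ hold with $s$ in place of $\sigma$.

Let $i\to\infty$ and $n'-i\to\infty$. Then $s^{-i}\Delta_{i+\cdot}$ tends to $(As^k)_k$ pointwise. It also converges in $\|\cdot\|_*$, because $R_ks^{|k|}\to\infty$ as $|k|\to\infty$. By (14), $s^{-2i}f_i\to A^2Q((s^k)_k)$. Dominated convergence in (15) and (16) shows that $s^{-2i}\tilde\Delta_i$ tends to a constant of absolute value at most $C$.

With $\varepsilon=A_ns^{i_0}/\bar\alpha$, equation (16) now gives (13). It also gives the uniform bound when $i_0+k\ge0$. When $i_0+k<0$, that bound follows from $\alpha_{i_0+k}=0$. ∎

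Since $s\sim\gamma/2$, we have
$$qs^2\to\infty,\qquad qs^3\to0\qquad(\beta\to\infty).\tag{17}$$

### A.3 The row functions

Work along the subsequence of Lemma 6, and put $w_i=q^{i-i_0}\alpha_i/\bar\alpha$. Call a sequence $\phi$, depending on $n$, *regular of degree $d$* if
$$q^{-dk}\phi_{i_0+k}=\ell_0+\ell_1\varepsilon s^k+\varepsilon^2r_n(k),\qquad r_n(k)\to\ell_2s^{2k}+\ell_3s^{-k},$$
and, for each $k_0$, both the left side and $s^{-2k}r_n(k)$ are bounded uniformly in $n$ and $k\le k_0$. Its *symbol* is
$$[\phi]=\ell_0+\ell_1X+\ell_2X^2+\ell_3Y\ \in\ \mathcal A=\mathbb R[X,Y]/(X^3,XY,Y^2).$$

Products of regular sequences are regular, and their symbols multiply. (Where $|\varepsilon|s^k>1$, the remainder bound follows from boundedness.) Partial sums preserve regularity when $d\ge1$, by dominated convergence and $qs^2>1$. By Lemma 6, $w$ is regular of degree one, and $[w]=1+X+bX^2+b'Y$ is invertible. So the entries of $wF_d(w)$ are regular of degree $d+1$.

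**Lemma 7.** For $d=2$, the symbols of the entries of $wF_d(w)$ span $\mathcal A/(X^2,Y)$. For $d=3$, they span both $\mathcal A/(X^2)$ and $\mathcal A/(Y)$. For $d=4$, they span $\mathcal A$.

*Proof.* Let $\Omega_j=[w](s^{-j}X,s^jY)/[w](X,Y)$, and put
$$a=\frac{[u]}{[w]}=1+2\sum_{j\ge1}q^{-j}\Omega_j,\qquad g=\frac{[Sv]}{[w]^3}=1+2\sum_{j\ge1}q^{-3j}\Omega_j^3.$$
Up to a common invertible factor, the symbols are $(a^2,1)$ for $d=2$ and $(a^3,a,g)$ for $d=3$. For $d=4$ they include $a^4,a^2,1,ag$.

The coefficients of $X$ in $a$ and $g$ are
$$\frac{2q(\zeta-1)}{(q-\zeta)(q-1)}\qquad\text{and}\qquad\frac{6q^3(\zeta-1)}{(q^3-\zeta)(q^3-1)}$$
at $\zeta=1/s$. The coefficients of $b'Y$ are the same expressions at $\zeta=s$. They are non-zero, and their ratio is an injective function of $\zeta$. So the linear parts of $a$ and $g$ are independent.

This proves the case $d=2$, and shows that $\mathcal A/(X^2)$ is spanned for $d=3,4$. If $a_0$ is the constant term of $a$, then $(a^2-a_0^2)^2$ is a non-zero multiple of $X^2$. This completes the case $d=4$.

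Finally, work in $\mathcal A/(Y)$ with the basis $1,X/s,(X/s)^2$, and let $\beta\to\infty$. By (17) and $|b|\le C$, the element $\hat a=q(a-1)/2$ has bounded coordinates, and its second coordinate $\hat a_1$ tends to $1$. Moreover,
$$g=1+O(q^{-3}),\qquad\tfrac q2(a-g)=\hat a+O(q^{-2}),\qquad\tfrac{q^2}{12}(a^3-3a+2g)=\hat a^2+O(q^{-1}).$$
The determinant of $1,\hat a,\hat a^2$ is $\hat a_1^3$. So $g,a,a^3$ are independent for large $\beta$. ∎

### A.4 The column functions

**Lemma 8.** Let $z_l=q^l\alpha_l^\infty$ for $l\geq1$. For large $\beta$, the twelve entries of $zF_0(z),\dots,zF_4(z)$ are linearly independent sequences.

*Proof.* **Separating the parameters.** Treat $\gamma$ and $\nu=1/\beta$ as independent small complex parameters, with $q^{-1}=\gamma^2\nu^2$. The series $H$ contains only non-negative powers of $q^{-1}$, and $H=1+O(\gamma)$ for $\sup|a_k|\le4$. So the contraction defining $\alpha^\infty$ is uniform, and each $\alpha_l^\infty$ is holomorphic near $(\gamma,\nu)=(0,0)$.

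Fix twelve indices. The determinant of our sequences at these indices, multiplied by a suitable power of $q^{-1}$, is a holomorphic function $\mathcal D(\gamma,\nu)$. If $\mathcal D\not\equiv0$, then $\mathcal D=\gamma^j(\nu^{j'}U(\nu)+O(\gamma))$ with $U(0)\ne0$. This is non-zero at $(\beta e^{-\beta},1/\beta)$ for all large $\beta$. So it suffices to find indices for which $\mathcal D\not\equiv0$. To do so, we fix a small real $\gamma>0$ and let $\nu\downarrow0$, so that $q\to\infty$.

**The limiting functions.** Put $\pi_l=\alpha^\infty_{l-1}/\alpha^\infty_l$. With $u,v,S$ formed from $z$, write
$$u/z=1+2A_1,\qquad Sv/z^3=1+2A_3,\qquad S(uv)/z^4=1+2A_1+2A_4.$$
At an index $l\ge3$,
$$A_1=q^{-1}\pi_l+q^{-2}\pi_l\pi_{l-1}+O(q^{-3}),\quad A_3=q^{-3}\pi_l^3+O(q^{-6}),\quad A_4=q^{-4}\pi_l^4+O(q^{-5}).$$
Thus $F_0$ and $F_1/z$ tend to $1$. After linear combination and rescaling by powers of $q$, the list $F_2/z^2$ tends to $(1,\pi_l)$. The combinations used at the end of Lemma 7 turn $F_3/z^3$ into $(1,\pi_l,\pi_l^2)$ in the limit. The span of $F_4/z^4$ contains
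$$1,\quad A_1+A_4,\quad A_1^2-A_4,\quad A_3+2A_1A_3-A_4,\quad 2(A_1^3-A_3)+A_1^4-4A_1A_3+3A_4.$$
After multiplication by $1,q,\dots,q^4$, these tend to
$$1,\quad\pi_l,\quad\pi_l^2,\quad\pi_l^3,\quad6\pi_l^3\pi_{l-1},\tag{18}$$
with $\pi$ evaluated at $\nu=0$.

**Independence of (18).** At $\nu=0$, only the entries $x_{l,l+1}=2\varphi_l$ survive above the diagonal. Equations (9) and (10) become
$$\alpha_l^\infty=e^{\varphi_{l-1}+\varphi_l},\qquad\varphi_l=\tfrac\gamma2e^{\varphi_{l-1}+\varphi_{l+1}},\qquad\varphi_0=0.$$
Let $\bar\varphi$ be the small root of $\bar\varphi=\frac\gamma2e^{2\bar\varphi}$, and put $\zeta_l=\varphi_l-\bar\varphi$. Then
$$\zeta_l=\bar\varphi\,(e^{\zeta_{l-1}+\zeta_{l+1}}-1)\qquad(l\ge1).$$
For each complex $\zeta_0$ in the unit disc, contraction gives a unique solution of this system with all $|\zeta_l|\le1$. Therefore $\zeta_{l+1}=\Gamma(\zeta_l)$, where $\Gamma$ is holomorphic on the disc, $\Gamma(0)=0$ and $|\Gamma|\le C\gamma$. By Schwarz's lemma, our sequence $\zeta_l$ tends to zero. It never vanishes, since otherwise the recursion, run backwards, would give $\zeta_0=0$.

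With $\zeta=\zeta_{l-2}$ we have
$$\pi_l=e^{\zeta-\Gamma(\Gamma(\zeta))},\qquad\bar\varphi\,\pi_{l-1}=(\bar\varphi+\zeta)e^{-2\Gamma(\zeta)}.$$
So the functions (18) are holomorphic in $\zeta$ on the disc. Up to constant factors, they converge uniformly as $\gamma\to0$ to $1,e^\zeta,e^{2\zeta},e^{3\zeta},\zeta e^{3\zeta}$. They are therefore independent for small $\gamma$. By the identity theorem, they are independent on every tail of the indices $l$.

**The determinant.** Choose successive groups of $1,1,2,3,5$ indices such that the limiting functions of degree $d=0,\dots,4$ have non-zero determinant on the respective groups. The functions $zF_d(z)$ carry the factor $q^{(d+1)l}$. In the Laplace expansion, the term matching the groups to the degrees in increasing order has strictly the largest power of $q$. Its coefficient has a non-zero limit, so $\mathcal D\not\equiv0$. ∎

### A.5 A minor changes sign

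Lemma 5 gives the first assertion of Theorem 4. Fix a large $\beta$, and suppose that for infinitely many $n$ all minors of orders $7$ and $11$ are non-negative. Pass to the subsequence of Lemma 6.

Put $t=\gamma\bar\alpha\,q^{i_0-n}$ and $z_l=q^l\alpha_l$. Since $qs>1$, we have $t=o(\varepsilon^2)$. For fixed $k$ and $l$, with $i=i_0+k$, equation (9) and Lemma 3 give
$$x_{i,n+1-l}=\sum_{d=0}^4(-1)^dt^{d+1}\,(wF_d(w))_i\,G_d\,(zF_d(z))_l^\top+O(t^6).$$
By Lemma 7, a fixed change of basis in each degree turns this into
$$x_{i_0+k,\,n+1-l}=\sum_{r=1}^{11}\omega_r\,(\phi_r(k)+o(1))(\psi_r(l)+o(1))+o(\omega_{11}),\tag{19}$$
where each summand has rank one and the terms are as follows.

| $r$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $\omega_r$ | $t$ | $t^2$ | $t^3$ | $t^3\varepsilon$ | $t^4$ | $t^4\varepsilon$ | $t^4\varepsilon^2$ | $t^5$ | $t^5\varepsilon$ | $t^5\varepsilon^2$ | $t^5\varepsilon^2$ |
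| $\vartheta_r$ | $q$ | $q^2$ | $q^3$ | $q^3s$ | $q^4$ | $q^4s$ | – | $q^5$ | $q^5s$ | $q^5s^2$ | $q^5/s$ |

Here $\phi_r(k)=\vartheta_r^k$ for $r\ne7$, while
$$\phi_7(k)=c_-\vartheta_-^k+c_+\vartheta_+^k,\qquad\vartheta_-=q^4s^2,\quad\vartheta_+=q^4/s.$$
Both $c_-$ and $c_+$ are non-zero, by the case $d=3$ of Lemma 7. The twelfth row function is chosen with zero symbol, and is absorbed in the error. By Lemma 8 and the invertibility of the $G_d$, the sequences $\psi_1,\dots,\psi_{11}$ are independent.

Let $L\in\{7,11\}$, and fix $L$ columns on which $\det(\psi_1,\dots,\psi_L)\ne0$. Everything after the $L$-th term of (19) is $o(\omega_L)$. By Cauchy–Binet, the minor on these columns and on rows $i_0+k,\dots,i_0+k+L-1$ equals, up to a fixed sign,
$$\omega_1\cdots\omega_L\,\bigl(W_L(k)\det(\psi_1,\dots,\psi_L)+o(1)\bigr),\qquad W_L(k)=\det\bigl(\phi_r(k+a-1)\bigr)_{a,r=1}^L.$$
So, by our assumption, neither $W_7$ nor $W_{11}$ takes both signs on $\mathbb Z$.

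By (17), the bases are ordered as
$$q<q^2<q^3s<q^3<\vartheta_-<q^4s<q^4<q^5s^2<\vartheta_+<q^5s<q^5<q^5/s.$$
By Vandermonde's formula, $W_L(k)$ is a non-zero factor of constant sign times
$$c_-\Pi_L(\vartheta_-)\,\vartheta_-^k+c_+\Pi_L(\vartheta_+)\,\vartheta_+^k,\qquad\Pi_L(\vartheta)=\prod_{r\le L,\ r\ne7}(\vartheta-\vartheta_r).$$
Letting $k\to\pm\infty$ shows that the two coefficients must have the same sign.

The polynomial $\Pi_7$ has two zeros between $\vartheta_-$ and $\vartheta_+$, namely $q^4s$ and $q^4$. This forces $c_-c_+>0$. The polynomial $\Pi_{11}$ has exactly one more zero there, namely $q^5s^2$. This forces $c_-c_+<0$, a contradiction. Theorem 4 follows. ∎
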